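# An Invariance Theorem for Optimistic AIXI

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that optimism over a suitable set of priors makes a universal agent forget its reference machine. If two universal Turing machines simulate each other with compilers of total length $d$, then after $t$ steps the values of the two agents differ by at most $d/(\beta\log t)$, on every history and for every policy. Here $\beta\in(0,1)$ is a parameter. The agent is deterministic and weakly asymptotically optimal in every computable stochastic environment, with a learning time polynomial in the environment's Kolmogorov complexity. The rate of forgetting, including its constant, is the best possible for Bayesian or optimistic beliefs that learn as quickly. We also prove that invariance cannot be extended from single decisions to whole lives. For every uniformly learning family of agents, a one-bit change of complexities can decide between maximal and minimal reward forever.

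**Keywords:** AIXI, Reinforcement Learning, Optimism, Invariance, Asymptotic Optimality.

## 1 Introduction

The goal of this article is to determine how far a generally intelligent agent can be freed from the choice of a reference machine. Kolmogorov complexity has an invariance theorem, which says that changing the Universal Turing Machine (UTM) changes it by at most a constant [LV08]. The AIXI agent [Hut05] has no such theorem. It can stop exploring [Ors10], and a badly chosen UTM can control its behavior indefinitely [LH15]. An attempt to single out a canonical machine was unsuccessful [Mül10], and recent work accepts the dependence as part of the learner's vantage point [EHS26].

Sunehag and Hutter [SH12a] proposed acting optimistically with respect to several priors, with two aims: to be asymptotically optimal in more environments, and to depend less on the UTM. Their guarantee assumes that one of the priors is optimistic for the true environment. Their agent still requires a choice of finitely many machines, and they point out that the guarantee does not pass to the limit of all machines.

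The first aim has since been reached in several senses, by optimism [SH12b, SH15], by added exploration [LH11, Lat13, CCH19, KL26] and by Thompson sampling [LLOH16]. These results do not settle the second. Like merging of opinions [BD62], they concern the histories generated in an environment from the class, after a time that depends on that environment. We ask for agreement between machines on *all* histories, after a time that depends *only on the compiler lengths*. To our knowledge, no universal agent was previously known to have this property.

In Section 2 we introduce a rational optimist whose prices depend logarithmically on the underlying probabilities. In Section 3 we use it to define an agent. We prove that the agent's values are invariant up to $d/(\beta\log t)$ (Theorem 1), that it learns to predict (Theorem 2), and that its expected average loss over $T$ steps is at most $K(\mu)/T^{1-\beta}+o(1)$ in every computable environment $\mu$ (Theorem 3). We then construct a fixed class of a-priori environments for which the original decision rule of [SH12a] is both invariant and weakly asymptotically optimal (Theorem 4).

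Section 4 gives the limits. Beliefs that learn all environments of complexity up to $k$ in time $T$ must depend on the machine by $(1-o(1))\,d/\log(T/k)$, which matches the upper bound (Theorem 5). It follows that no bounded number of dominant priors can be invariant. Finally, the lifetime behavior of *every* uniformly learning agent depends on the machine (Theorem 6), which extends the negative conclusion of [LH15] well beyond AIXI.

The construction uses three existing tools. Distorted probabilities, including the logarithmic distortion, come from decision theory and insurance [Sch86, Wan96]. The square root of the likelihood is used as in [WH01]. The bonus for hypotheses that have promised high value is Zhang's feel-good term [Zha22].

## 2 Logarithmic Optimism

A rational optimist in the sense of [SH12a] is represented by a set of probability vectors, and will pay for a bet up to its largest expectation over that set. We call this number the *price* of the bet. Throughout, $\log$ has base 2.

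### 2.1 Bets and Prices

Let $I$ be a countable set of outcomes. A bet is a function $x:I\to[0,1]$.

**Definition 1 (Logarithmic Optimist).** *For $n>0$ and $s\ge0$ let*
$$\varphi_n(s)=\frac{\log(1+ns)}{\log(1+n)}.$$
*Given a probability vector $q$ on $I$, let $\mathcal P_n(q)$ be the set of probability vectors $p$ with $p(B)\le\varphi_n(q(B))$ for all $B\subseteq I$. The price of $x$ is*
$$\Phi_n(q,x)=\sup_{p\in\mathcal P_n(q)}\sum_i p_ix_i .$$

The function $\varphi_n$ is increasing and concave, with $\varphi_n(0)=0$ and $\varphi_n(1)=1$. In particular $q\in\mathcal P_n(q)$. The following representation is standard [Sch86].

**Lemma 1 (Formula for the price).** *The supremum is attained, and $\Phi_n(q,x)=\int_0^1\varphi_n(q\{x>y\})\,dy$.*

*Proof.* The upper bound follows from $\sum p_ix_i=\int_0^1p\{x>y\}\,dy$. For the converse, order $I$ by decreasing $x_i$, breaking ties by a fixed enumeration. Give $i$ the interval of length $q_i$ that starts at the total mass of its predecessors, and let $p_i$ be the integral of $\varphi_n'$ over that interval. Since $\varphi_n'$ decreases, $p(B)\le\varphi_n(q(B))$ for every $B$. Equality holds for $B=I$ and for $B=\{x>y\}$, whose intervals fill $(0,q(B))$ up to a null set. □

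*Example 1.* Suppose that a bet pays 1 on an event of probability $2^{-s}$ and 0 elsewhere. The Bayesian price $2^{-s}$ is halved when $s$ grows by one bit. The price above is approximately $\max\{0,1-s/\log n\}$, so it moves by only about $1/\log n$. It nevertheless tends to zero when $n\to\infty$ and the probability is $O(1/n)$. This gap is what will allow an agent to ignore a compiler and still respond to evidence.

### 2.2 Stability

**Lemma 2 (Stability of prices).** *Let $q,q'$ be probability vectors, $G\subseteq I$ and $C\ge1$.*

(a) *$\Phi_n(q,x)$ is nondecreasing in $n$.*

(b) *If $q_i\le Cq_i'$ for all $i\in G$, then every $p\in\mathcal P_n(q)$ satisfies*
$$\sum_{i\in G}p_ix_i\le\Phi_n(q',x)+\frac{\log C}{\log(1+n)}.$$
*In particular, if $G=I$, the right side bounds both $\Phi_n(q,x)$ and $\sum q_ix_i$.*

(c) *If $y\in[0,1]$ and $|x_i-y|\le\varepsilon$ on $G$, then $|\Phi_n(q,x)-y|\le\varepsilon+\varphi_n(q(I\setminus G))$.*

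*Proof.* (a) For $c\ge1$ the function $u(y)=\ln(1+c(\exp(y)-1))$ is concave with $u(0)=0$, and $\ln(1+cns)=u(\ln(1+ns))$. Since $u(y)/y$ is nonincreasing, $\varphi_{cn}\ge\varphi_n$ on $[0,1]$.

(b) The left side equals $\int_0^1p(G\cap\{x>y\})\,dy$, which is at most $\int_0^1\varphi_n(Cq'\{x>y\})\,dy$. Now use $1+nCs\le C(1+ns)$ and Lemma 1.

(c) Every $p\in\mathcal P_n(q)$ satisfies $|\sum p_ix_i-y|\le\varepsilon+p(I\setminus G)$. □

## 3 Invariant Agents

In cycle $t$ the agent chooses an action $a_t$ from a finite set $\mathcal A$ with at least two elements. It then receives a percept $e_t=(o_t,r_t)$ from a finite set $\mathcal E=\mathcal O\times\mathcal R$, where $\{0,1\}\subseteq\mathcal R\subset[0,1]$. We write $h_t$ for a history of $t$ cycles and $r(e)$ for the reward in $e$. An environment specifies probabilities $\nu(e|h,a)$ for all $h$ and $a$, and we put $\nu(h_t)=\prod_{s\le t}\nu(e_s|h_{s-1},a_s)$. Policies may be stochastic. For a discount factor $\gamma\in(0,1)$ the normalized values are
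$$V^\pi_\nu(h_t)=(1-\gamma)\,\mathbb E^\pi_\nu\Big[\sum_{i\ge0}\gamma^ir_{t+1+i}\,\Big|\,h_t\Big],\qquad V^*_\nu=\max_\pi V^\pi_\nu .$$

Let $\mathcal M$ be the class of computable environments. For a universal prefix machine $U$, let $K_U(\nu)$ be the length of the shortest program on which $U$ outputs an index of $\nu$. Then $\sum_\nu2^{-K_U(\nu)}\le1$. The distance between two machines is
$$d(U,U')=\sup_\nu\big(K_U(\nu)-K_{U'}(\nu)\big)+\sup_\nu\big(K_{U'}(\nu)-K_U(\nu)\big).$$
It is at most the sum of the lengths of the compilers in the two directions.

Fix $\beta\in(0,1)$ and put
$$n_t=(t+1)^\beta,\qquad\lambda_t=\frac1{n_t},\qquad\sigma_t=\frac1{\log(1+n_t)} .$$
Note that $\sigma_t\le1/(\beta\log t)$ for $t\ge2$, and that $\Lambda_T:=\sum_{t<T}\lambda_t\le T^{1-\beta}/(1-\beta)$. Sums over $t<T$ start at $t=0$.

**Definition 2 (The Agent).** *Define a probability vector on $\mathcal M$ by*
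$$q_U(\nu|h_t)\ \propto\ 2^{-K_U(\nu)}\sqrt{\nu(h_t)}\ \exp\Big(\sum_{s<t}\lambda_sV^*_\nu(h_s)\Big),\tag{1}$$
*and let $\mathcal P_U(h_t)=\mathcal P_{n_t}(q_U(\cdot|h_t))$. A bet on the future is a measurable function $f$ of the future cycles with values in $[0,1]$. Its price under the policy $\pi$ is*
$$W_U(h,\pi,f)=\max_{p\in\mathcal P_U(h)}\sum_\nu p_\nu\,\mathbb E^\pi_\nu[f|h].$$
*The optimistic values are*
$$Q_U(h,a)=\sup_{\pi:\,\pi(h)=a}\ \max_{p\in\mathcal P_U(h)}\sum_\nu p_\nu V^\pi_\nu(h),\qquad W_U(h)=\max_aQ_U(h,a),$$
*where the supremum is over deterministic policies. The agent $\pi_U^\circ$ chooses an action that maximizes $Q_U(h,a)$.*

The normalizer in (1) is positive at every history, because $\mathcal M$ contains the uniformly random environment. We will also allow approximate maximization. Given a nonnegative sequence $\eta_t\to0$, we call $\pi$ *$\eta$-optimistic for $U$* if
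$$\sum_a\pi(a|h_t)Q_U(h_t,a)\ge W_U(h_t)-\eta_t\quad\text{for all }t\text{ and }h_t .$$
We call $\pi$ *optimistic for $U$* if this holds for some such sequence.

### 3.1 Invariance

**Theorem 1 (Invariance).** *For all machines $U,U'$, histories $h_t$, policies $\pi$ and bets $f$,*
$$|W_U(h_t,\pi,f)-W_{U'}(h_t,\pi,f)|\le d(U,U')\,\sigma_t .$$
*The same bound holds for $|Q_U(h_t,a)-Q_{U'}(h_t,a)|$. Consequently:*

(i) *The class of optimistic policies is the same for all machines.*

(ii) *The policies $\pi_U(a|h_t)\propto\exp(Q_U(h_t,a)/\sqrt{\sigma_t})$ are optimistic. At every history $h_t$, the total variation distance between $\pi_U(\cdot|h_t)$ and $\pi_{U'}(\cdot|h_t)$ is at most $2d(U,U')\sqrt{\sigma_t}$.*

*Proof.* Write $d=d(U,U')$. Only the first factor in (1) depends on the machine, and the ratios of these factors lie in an interval $[c,2^dc]$. The ratio of the normalizers lies in the same interval. Hence $2^{-d}q_{U'}\le q_U\le2^dq_{U'}$, and Lemma 2(b) gives the bound on prices. Taking $f$ to be the discounted return and maximizing over policies gives the bound for $Q$.

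A policy that is $\eta$-optimistic for $U$ is therefore $(\eta+2d\sigma)$-optimistic for $U'$, which proves (i). The policy in (ii) loses at most $\sqrt{\sigma_t}\ln|\mathcal A|$ against the maximum. Moreover, $\pi_{U'}(a|h_t)\ge\exp(-2d\sqrt{\sigma_t})\,\pi_U(a|h_t)$ for each $a$, which gives the distance bound. □

The theorem assumes nothing about where the history came from. It covers incomputable environments, environments too complex to have been learned yet, and actions that the agent never takes. The main work is to show that so insensitive an agent still learns.

### 3.2 Learning to Predict

Fix $U$, a true environment $\mu\in\mathcal M$ and the policy $\pi$ that is being followed. Unmarked probabilities and expectations refer to $\mu$ and $\pi$. Write
$$K=K_U(\mu),\qquad q_t=q_U(\cdot|h_t),\qquad v_t=\sum_\nu q_t(\nu)V^*_\nu(h_t),\qquad g_t=v_t-V^*_\mu(h_t).$$
The affinity of two distributions $P,P'$ is $\sum_y\sqrt{P(y)P'(y)}$. Let $A^H_t(\nu)$ be the affinity between the laws of the next $H$ cycles in $\nu$ and in $\mu$, given $h_t$ and $\pi$. Put
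$$D^H_t=\sum_\nu q_t(\nu)\big(1-A^H_t(\nu)\big).$$
The squared total variation distance between these two laws is at most $2(1-A_t^H(\nu))$. By Markov's inequality, the environments at distance more than $\varepsilon$ from $\mu$ thus have $q_t$-mass at most $2D^H_t/\varepsilon^2$.

**Lemma 3 (Concentration).** *There is a random variable $X\ge0$ with $\mathbb EX\le1$ such that, almost surely, for all $T$,*
$$\sum_{t<T}\Big(\frac{D^1_t}3-\lambda_tg_t\Big)\le K+X+\sum_{t<T}\lambda_t^2 .\tag{2}$$
*Furthermore, for all $H$ and $T$,*
$$\sum_{t<T}\mathbb ED^H_t\le H(K+H+\Lambda_T).\tag{3}$$

*Proof.* Let
$$Z_t=\sum_\nu2^{-K_U(\nu)}\sqrt{\frac{\nu(h_t)}{\mu(h_t)}}\ \exp\Big(\sum_{s<t}\lambda_s\big(V^*_\nu(h_s)-V^*_\mu(h_s)\big)\Big).$$
Then $Z_0\le1$ and $Z_t\ge2^{-K}$, and the terms of $Z_t$ are proportional to $q_t$. For $|x|\le1$ we have $1/3\le\exp(x)\le1+x+x^2$. Therefore
$$\frac{\mathbb E[Z_{t+1}|h_t]}{Z_t}=\sum_\nu q_t(\nu)A^1_t(\nu)\exp\big(\lambda_t(V^*_\nu(h_t)-V^*_\mu(h_t))\big)\le1+\lambda_tg_t+\lambda_t^2-\frac{D^1_t}3 .$$
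It follows that $M_t=Z_t\exp\sum_{s<t}(D^1_s/3-\lambda_sg_s-\lambda_s^2)$ is a nonnegative supermartingale with $M_0\le1$. Let $X=\max\{0,\ln\sup_tM_t\}$. The maximal inequality gives $\Pr(X>x)\le\exp(-x)$, so $\mathbb EX\le1$. Now (2) follows from $\ln Z_T\ge-K$.

Over $H$ steps we have $\mathbb E[Z_{t+H}|h_t]\le Z_t\exp(H\lambda_t)(1-D^H_t)$. Jensen's inequality gives
$$\mathbb ED^H_t\le H\lambda_t+\mathbb E\ln Z_t-\mathbb E\ln Z_{t+H}.$$
The case $H=1$ shows that $\mathbb E\ln Z_t\le t$. Summing over $t<T$, the differences telescope to $\sum_{t<H}(\mathbb E\ln Z_t-\mathbb E\ln Z_{T+t})\le H(H+K)$, which proves (3). □

Put $\psi_t(x)=\min\{1,\varphi_{n_t}(x)\}$, which is increasing and concave.

**Lemma 4 (Averaging).** *If $T\ge2$, $x_t\ge0$ and $\sum_{t<T}x_t\le CT^{1-\beta}$, then*
$$\frac1T\sum_{t<T}\psi_t(x_t)\le\frac1{\sqrt T}+\frac{2\log(1+C)}{\beta\log T}.$$

*Proof.* The terms with $t+1\le\sqrt T$ contribute at most $1/\sqrt T$. For the others, $T^{\beta/2}\le n_t\le T^\beta$, so $\psi_t(x_t)\le2\log(1+T^\beta x_t)/(\beta\log T)$. Average this bound over all $t<T$ and apply Jensen's inequality. □

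**Theorem 2 (Prices become correct).** *Fix $H$, and let $f$ range over bets on the next $H$ cycles. Uniformly over all $U$, all $\pi$ and all $\mu$ with $K_U(\mu)\le T^{1-\beta}$,*
$$\frac1T\sum_{t<T}\mathbb E\sup_f\big|W_U(h_t,\pi,f)-\mathbb E^\pi_\mu[f|h_t]\big|=O\Big(\frac{\log\log T}{\log T}\Big).\tag{4}$$

*Proof.* By Lemma 2(c) the supremum is at most $\varepsilon+\psi_t(2D^H_t/\varepsilon^2)$. Its expectation is thus at most $\varepsilon+\psi_t(2\mathbb ED^H_t/\varepsilon^2)$. By (3), Lemma 4 applies with $C=O(\varepsilon^{-2})$. Choose $\varepsilon=1/\log T$. □

### 3.3 Asymptotic Optimality

The loss of the agent at time $t$ is $\rho_t=V^*_\mu(h_t)-V^\pi_\mu(h_t)\ge0$. No deterministic policy makes $\rho_t$ tend to zero in all computable environments [LH11]. We prove that its average does, which is known as weak asymptotic optimality.

**Theorem 3 (Asymptotic optimality).** *Let $\pi$ be $\eta$-optimistic for $U$. In every $\mu\in\mathcal M$ we have $\frac1T\sum_{t<T}\rho_t\to0$ almost surely, and*
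$$\mathbb E\,\frac1T\sum_{t<T}\rho_t\le\frac{K_U(\mu)}{T^{1-\beta}}+\delta_T .$$
*Here $\delta_T\to0$ depends only on $\beta,\gamma,\eta,\mathcal A$ and $\mathcal E$.*

The proof rests on two lemmas. The first says that a single plan is priced almost as highly as $v_t$, even though $v_t$ lets every hypothesis use its own plan. The second says that the agent's promises survive replanning.

**Lemma 5 (One plan suffices).** *There is a nonnegative sequence $\kappa_t\to0$, depending only on $\beta,\gamma,\mathcal A,\mathcal E$, such that $W_U(h_t)\ge v_t-\kappa_t$ for all $U$ and $h_t$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and $H$ with $\gamma^H\le\varepsilon$. Let $N$ be the number of deterministic plans for $H$ cycles, and extend each plan arbitrarily to a deterministic policy. In every environment, one of these $N$ policies is $\varepsilon$-optimal at $h_t$.

Since values lie in $[0,1]$, the environments with $V^*_\nu(h_t)\ge v_t-\varepsilon$ have $q_t$-mass at least $\varepsilon$. Hence there are a deterministic policy $\pi'$ and a set $B\subseteq\mathcal M$ with
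$$q_t(B)\ge\varepsilon/N,\qquad V^{\pi'}_\nu(h_t)\ge v_t-2\varepsilon\quad\text{for all }\nu\in B.\tag{5}$$
We have $q_t(\cdot|B)\le(N/\varepsilon)q_t$, so Lemma 2(b) gives $W_U(h_t)\ge v_t-2\varepsilon-\sigma_t\log(N/\varepsilon)$. Let $\kappa_t$ be the infimum of this error over $\varepsilon$. □

**Lemma 6 (Promises are nearly kept).** *If $\pi$ is $\eta$-optimistic for $U$ and $\varepsilon\in(0,1)$, then*
$$W_U(h_t)\le\mathbb E\big[(1-\gamma)r_{t+1}+\gamma W_U(h_{t+1})\,\big|\,h_t\big]+\mathrm{err}_t,$$
*where*
$$\mathrm{err}_t=\eta_t+(2|\mathcal E|+1)\varepsilon+\sigma_t\log(3/\sqrt\varepsilon)+\psi_t(2D^1_t/\varepsilon^2).$$

*Proof.* Write $h=h_t$. Fix an action $a$, a deterministic policy $\pi'$ with $\pi'(h)=a$, and $p\in\mathcal P_U(h)$. Let $D(a)$ be the value that $D^1_t$ would have if the next action were $a$, so that $D^1_t=\sum_a\pi(a|h)D(a)$. Let $G$ be the set of $\nu$ for which $\nu(\cdot|h,a)$ is within $\varepsilon$ of $\mu(\cdot|h,a)$ in total variation. Then $p(\mathcal M\setminus G)\le\psi_t(2D(a)/\varepsilon^2)$. The Bellman equations for the environments in $G$ give
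$$\sum_\nu p_\nu V^{\pi'}_\nu(h)\le\varepsilon+\psi_t\Big(\frac{2D(a)}{\varepsilon^2}\Big)+\sum_e\mu(e|h,a)\Big[(1-\gamma)r(e)+\gamma\sum_{\nu\in G}p_\nu V^{\pi'}_\nu(hae)\Big].$$

Suppose that $\mu(e|h,a)\ge2\varepsilon$. Every $\nu\in G$ then has $\nu(e|h,a)\ge\varepsilon$. In passing from $h$ to $hae$, its unnormalized weight in (1) is multiplied by at least $\sqrt\varepsilon$, while no weight is multiplied by more than 3. Thus $q_t(\nu)\le(3/\sqrt\varepsilon)\,q_U(\nu|hae)$ on $G$. By Lemma 2(b) and (a),
$$\sum_{\nu\in G}p_\nu V^{\pi'}_\nu(hae)\le W_U(hae)+\sigma_t\log(3/\sqrt\varepsilon).$$
The remaining percepts have total probability at most $2|\mathcal E|\varepsilon$.

Taking the supremum over $\pi'$ and $p$ yields a bound on $Q_U(h,a)$. We finish by averaging over $a\sim\pi(\cdot|h)$ and using the concavity of $\psi_t$. □

*Proof of Theorem 3.* Let
$$\Delta_t=\big(W_U(h_t)-V^\pi_\mu(h_t)\big)^+,\qquad b_t=\big(v_t-V^\pi_\mu(h_t)\big)^+,\qquad\bar b_T=\frac1T\sum_{t<T}b_t .$$
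We first show that $\bar b_T\to0$. Subtracting the Bellman equation for $V^\pi_\mu$ from Lemma 6 gives $\Delta_t\le\gamma\mathbb E[\Delta_{t+1}|h_t]+\mathrm{err}_t$. Summing, we obtain
$$(1-\gamma)\sum_{t<T}\Delta_t\le1+Y_T+\sum_{t<T}\mathrm{err}_t,\qquad Y_T=\gamma\sum_{t<T}\big(\mathbb E[\Delta_{t+1}|h_t]-\Delta_{t+1}\big).$$
The martingale $Y_T$ has increments bounded by 1. Hence $Y_T/T\to0$ almost surely and $\mathbb E|Y_T|\le\sqrt T$.

Put $R_T=(K+X)/T^{1-\beta}$. By (2), $\sum_{t<T}D^1_t\le3(K+X+2\Lambda_T)$. Lemma 4 therefore applies to $x_t=2D_t^1/\varepsilon^2$ with $C_T=6\varepsilon^{-2}(R_T+2/(1-\beta))$. Since $b_t\le\kappa_t+\Delta_t$ by Lemma 5,
$$(1-\gamma)\bar b_T\le(2|\mathcal E|+1)\varepsilon+\frac{|Y_T|}T+\frac{2\log(1+C_T)}{\beta\log T}+o(1).$$
For fixed $\varepsilon$, the last term is deterministic and independent of $U$ and $\mu$. As $\varepsilon$ is arbitrary, $\bar b_T\to0$ almost surely. If $K\le T^{1-\beta}$, then $\mathbb ER_T\le2$, and Jensen's inequality shows that $\mathbb E\bar b_T\to0$ uniformly over this range.

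Next we bound the loss. We have $0\le\rho_t\le b_t-g_t$, and $\lambda_t\ge T^{-\beta}$ for $t<T$. A second use of (2) gives
$$T^{-\beta}\sum_{t<T}\rho_t\le\sum_{t<T}\lambda_t\rho_t\le K+X+\sum_{t<T}\lambda_t^2+\sum_{t<T}\lambda_tb_t .$$
The partial sums $B_t=\sum_{s<t}b_s$ satisfy $B_{t+1}\le t+1$, so $\lambda_tb_t\le\int_{B_t}^{B_{t+1}}s^{-\beta}ds$. Dividing by $T^{1-\beta}$, we find
$$\frac1T\sum_{t<T}\rho_t\le R_T+\frac{\sum_{t<T}\lambda_t^2}{T^{1-\beta}}+\frac{\bar b_T^{\,1-\beta}}{1-\beta}.$$
The middle term tends to zero, which proves the almost sure claim. For $K\le T^{1-\beta}$, taking expectations proves the stated bound. For larger $K$ the bound is trivial, because $\rho_t\le1$. □

By Theorems 1 and 3, being optimistic is a property of a policy that does not depend on any machine and that implies weak asymptotic optimality on all of $\mathcal M$. Being Bayes-optimal for a universal prior has neither feature [LH15, Ors10].

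*Example 2 (Dogmatic Machines).* A machine can make AIXI obey a prescribed computable policy for as long as its value stays above a threshold, by predicting that disobedience ends all reward [LH15]. Let $U'$ be any machine with such a bias, at distance $d$ from $U$. From time $2^{d/(\beta\varepsilon)}$ on, the bias changes none of our agent's values by more than $\varepsilon$. This includes the value of disobedience on histories where it has never been tried.

### 3.4 A Fixed Class of A-Priori Environments

The agent of [SH12a] maximizes over policies and over a class $\Xi$ that is fixed in advance. Our construction can be put in this form, at the cost of a factor $1/(1-\gamma)$ in the invariance bound.

Let $\Xi_U$ consist of all environments $\xi$ such that, for each $h$ and $a$, there is $p\in\mathcal P_U(h)$ with $\xi(\cdot|h,a)=\sum_\nu p_\nu\nu(\cdot|h,a)$. Put
$$\hat Q_U(h,a)=\sup_{\pi:\,\pi(h)=a}\ \sup_{\xi\in\Xi_U}V^\pi_\xi(h),\qquad\hat W_U(h)=\max_a\hat Q_U(h,a).$$

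**Theorem 4 (Invariant Optimistic AIXI).** *For all $U,U',h_t$ and $a$,*
$$|\hat Q_U(h_t,a)-\hat Q_{U'}(h_t,a)|\le\frac{d(U,U')\,\sigma_t}{1-\gamma}.$$
*Every policy that maximizes $\hat Q_U$ satisfies the conclusions of Theorem 3.*

*Proof.* The vector $p$ can be chosen separately at every $(h,a)$, so dynamic programming gives
$$\hat Q_U(h_t,a)=\Phi_{n_t}(q_t,x),\qquad x_\nu=\sum_e\nu(e|h_t,a)\big[(1-\gamma)r(e)+\gamma\hat W_U(h_tae)\big].\tag{6}$$
Let $s_t$ be the supremum of $|\hat Q_U-\hat Q_{U'}|$ over all actions and all histories of length at least $t$. By (6) and Lemma 2(b), $s_t\le d(U,U')\sigma_t+\gamma s_t$. This proves the first claim.

For the second claim it suffices to establish Lemmas 5 and 6 for $\hat W_U$. Lemma 6 follows from (6) and Lemma 2(c), with $y=x_\mu$.

For Lemma 5, take $\varepsilon,H,N,\pi',B$ as in (5). Let $\zeta$ be the Bayesian mixture that starts at $h_t$ with weights $q_t(\cdot|B)$, so that $V^{\pi'}_\zeta(h_t)\ge v_t-2\varepsilon$. Consider the extensions $h'$ of $h_t$ by fewer than $H$ cycles of $\pi'$. Call $h'$ *likely* if $\zeta(h'|h_t)\ge\varepsilon|\mathcal E|^{-H}$. The $\zeta$-probability of meeting an unlikely extension is at most $\varepsilon$. At a likely one, the posterior weight of $\nu$ in $\zeta$ is at most
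$$\frac{N|\mathcal E|^H}{\varepsilon^2}\,q_t(\nu)\,\nu(h'|h_t)\le C\,q_U(\nu|h'),\qquad C=\frac{3^HN|\mathcal E|^H}{\varepsilon^2}.$$
Here we used $q_U(\nu|h')\ge3^{-H}q_t(\nu)\sqrt{\nu(h'|h_t)}$. By (6) and Lemma 2(b), with $a=\pi'(h')$,
$$\hat W_U(h')\ge\sum_e\zeta(e|h',a)\big[(1-\gamma)r(e)+\gamma\hat W_U(h'ae)\big]-\sigma_t\log C .$$
Iterate this inequality from $h_t$, stopping after $H$ cycles or at the first unlikely extension. Each of the two ways of stopping loses at most $\varepsilon$ of the value $V^{\pi'}_\zeta(h_t)$. Hence $\hat W_U(h_t)\ge v_t-4\varepsilon-H\sigma_t\log C$, and we take the infimum of the error over $\varepsilon$ as before. □

## 4 Limits of Invariance

We now consider arbitrary ways of assigning beliefs or policies to machines. We assume that the learning guarantee depends on the machine only through $K_U(\mu)$, as it does for Solomonoff induction and in Theorems 2 and 3. Some assumption of this kind is necessary, since a family could otherwise ignore $U$ and use one hidden machine throughout.

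The machines in both lower bounds are built as follows. Fix a UTM $U_0$. A *code* is a function $\ell$ from a finite subset of $\mathcal M$ to the positive integers with $\sum2^{-\ell(\nu)}\le1/2$. Let $U[\ell]$ simulate $U_0$ on programs beginning with 0. By Kraft's inequality, it can use programs beginning with 1 to give each $\nu$ in the domain a program of length $\ell(\nu)$. With $\ell=\infty$ off the domain,
$$K_{U[\ell]}(\nu)=\min\{\ell(\nu),1+K_{U_0}(\nu)\}.$$
If $\ell\le\ell'\le\ell+d$ on a common domain, then $d(U[\ell],U[\ell'])\le d$.

### 4.1 The Optimal Rate

Passive prediction is enough for the first lower bound, so we fix a constant policy and omit it from the notation.

**Definition 3 (Forecaster, Sensitivity).** *A forecaster assigns to each machine $U$ and history $h$ a nonempty set of probability measures on the future. The price $W_U(h,f)$ is the supremum of the expectation of $f$ over this set.*

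*The forecaster learns up to complexity $k(T)$ if, for each $H$, the left side of (4) tends to zero uniformly over $U$ and $\mu$ with $K_U(\mu)\le k(T)$. Its sensitivity is*
$$S_T(d)=\sup\big|W_U(h_t,f)-W_{U'}(h_t,f)\big|,$$
*where the supremum is over $d(U,U')\le d$, $T/2\le t<T$, and all $h_t$ and $f$.*

This includes all Bayesians and all optimists, with any rule for updating. Our forecaster learns up to complexity $T^{1-\beta}$ and has $S_T(d)\le(1+o(1))\,d/(\beta\log T)$. The next theorem shows that this is exactly optimal. Its last step is a chain argument of the kind used in differential privacy [HT10].

**Theorem 5 (The rate is optimal).** *Suppose that a forecaster learns up to complexity $k(T)$, where $k(T)\to\infty$ and $k(T)=o(T)$. Then, for every integer $d\ge1$,*
$$S_T(d)\ge(1-o(1))\,\frac d{\log(T/k(T))}.$$

*Proof.* Fix $H$, and put $N=2^H$, $J=\lfloor T/H\rfloor$, $k=k(T)$ and $m=\lceil\log(4NT/k)\rceil$. For $x=(x_1,\dots,x_J)$ with blocks $x_i\in\{0,1\}^H$, let $\mu_x$ emit a constant observation and the reward sequence $x$ followed by zeros. For another such sequence $z$, a block index $j$ and an integer $0\le s\le m$, define
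$$\ell_{z,j,s}(\mu_x)=\lfloor k\rfloor+m\,\#\{i\ne j:x_i\ne z_i\}+s\,\mathbf 1\{x_j\ne z_j\}.$$
For large $T$ these are codes, because
$$\sum_x2^{-\ell_{z,j,s}(\mu_x)}\le2^{-\lfloor k\rfloor}N(1+N2^{-m})^J\le2^{-\lfloor k\rfloor}N\exp(k/4)\to0 .$$

For $u\in\{0,1\}^H$, let $f_u$ be the bet that pays 1 unless the next $H$ rewards equal $u$. Let $w(z,j,s)$ be the price of $f_{z_j}$ on the machine $U[\ell_{z,j,s}]$ after the first $j-1$ blocks of $z$ have been seen.

At $s=m$ the machine does not depend on $j$, and it gives $\mu_z$ complexity at most $k$. In $\mu_z$ all the bets just described pay 0. Learning therefore implies $\sum_jw(z,j,m)=o(T)$, uniformly in $z$. For large $T$, at least $T/(3H)$ blocks start in $[T/2,T)$. We can thus fix one of them, $j$, for which the average of $w(z,j,m)$ over all $z$ is $o(1)$.

At $s=0$ neither the machine nor the history depends on $z_j$. The expectations of the $N$ bets $f_u$ sum to $N-1$ under any probability measure. Hence the average of $w(z,j,0)$ over $z$ is at least $1-1/N$.

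Consequently, some $z$ has $w(z,j,0)-w(z,j,m)\ge1-1/N-o(1)$. We can move $s$ from 0 to $m$ in $\lceil m/d\rceil$ steps of size at most $d$, and each step changes the price by at most $S_T(d)$. So
$$S_T(d)\ge\frac{1-1/N-o(1)}{\lceil m/d\rceil}.$$
Since $m=\log(T/k)+O(1)\to\infty$ and $H$ was arbitrary, the theorem follows. □

**Corollary 1 (Boundedly many dominant priors are never invariant).** *Fix $r$ and $C$. Suppose that each $U$ is assigned at most $r$ a-priori environments $\xi$, updated by conditioning, each satisfying $\xi(\cdot)\ge2^{-C(K_U(\mu)+1)}\mu(\cdot)$ for all $\mu\in\mathcal M$. Then $S_T(1)$ does not tend to zero.*

*Proof.* For each $\xi$, the chain rule bounds the sum over time of the expected $H$-step relative entropies by $HC(K_U(\mu)+1)$. By Pinsker's and Jensen's inequalities, the left side of (4) is at most $r\sqrt{HC(K_U(\mu)+1)/T}$. The forecaster therefore learns up to every complexity $k(T)=o(T)$. If $S_T(1)\to0$, we could let $T/k(T)$ tend to infinity so slowly that $k(T)\to\infty$ and $S_T(1)\log(T/k(T))\to0$. This contradicts Theorem 5. □

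### 4.2 Whole Lives

Theorem 1(ii) makes each late decision nearly independent of the machine. One might hope for more, namely an agent whose entire life has nearly the same distribution on nearby machines. This is impossible, however the agent is designed.

**Theorem 6 (One bit can decide a life).** *Let $(\pi_U)$ be any family of possibly stochastic policies. Suppose that for each $k$ the expected average loss $\mathbb E\frac1T\sum_{t<T}\rho_t$ of $\pi_U$ tends to zero, uniformly over $U$ and $\mu$ with $K_U(\mu)\le k$.*

*Then for every $\delta>0$ there are machines $U,U'$ with $d(U,U')\le1$, a time $T$ and a deterministic computable environment in which:*

- *with probability at least $1-\delta$, $\pi_{U'}$ receives reward 1 at every step after $T$;*
- *with probability at least $1-\delta$, $\pi_U$ receives reward 0 at every step after $T$.*

The idea is to give the time steps random levels $0,\dots,L$. At level 0 the agent must guess, and at level $L$ it must be right most of the time. One machine cannot distinguish levels $0$ and $1$, levels $2$ and $3$, and so on. The other cannot distinguish levels $1$ and $2$, levels $3$ and $4$, and so on. A life typical of both machines would have the same error rate at all levels.

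*Proof.* Name two of the actions 0 and 1. For $x\in\{0,1\}^T$, let $\mu_x$ emit a constant observation and pay 1 at step $t\le T$ if $a_t=x_t$, and 0 in all other cases. In $\mu_x$ we have $\rho_{t-1}\ge(1-\gamma)\Pr(a_t\ne x_t|h_{t-1})$ for $t\le T$.

*Levels.* Take an integer $n\ge2$. The integers $k$ and $L$ will be chosen later, in that order. Put $T=\lceil n\sum_{j=0}^L(5/4)^j\rceil$. Let $J$ be a random level with $\Pr(J=j)\propto(5/4)^j$ on $\{0,\dots,L\}$, and let $m_j=T\Pr(J=j)$. Then $n(5/4)^j\le m_j\le2n(5/4)^j$, and
$$\sum_j\frac1{m_j}\le\frac5n,\qquad\sum_jm_j2^{-j/2}\le18n,\qquad m_L\ge\frac T5 .\tag{7}$$

*Machines.* To each binary word $w$ of length less than $T$ attach a copy $J_w$ of $J$ and a fair bit $b_w$, all independent. We call this data the tree. Define the path $z$ by $z_t=b_{z_{<t}}$, and write $J_t=J_{z_{<t}}$. Given the bits and the levels off the path, the $J_t$ are independent copies of $J$. Let
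$$\ell'(\mu_x)=k+\sum_{t=1}^T\big\lceil J_{x_{<t}}/2\big\rceil\,\mathbf 1\{x_t\ne b_{x_{<t}}\}.$$
Define $\ell$ by the same formula, but round down instead of up whenever $x_{<t}$ is a prefix of $z$. A sequence $x$ leaves the path at most once, so $\ell\le\ell'\le\ell+1$. Put $U=U[\ell]$ and $U'=U[\ell']$, using $U_0$ for any function that is not a code.

Call the tree *good* if $\sum_x2^{-\ell'(\mu_x)}\le1/4$. For a good tree both functions are codes, $d(U,U')\le1$ and $K_{U'}(\mu_z)\le k$. By independence and (7),
$$\mathbb E\sum_x2^{-\ell'(\mu_x)}=2^{-k}\big(1+\mathbb E2^{-\lceil J/2\rceil}\big)^T\le2^{-k}\exp(18n).$$
We can therefore choose $k$, depending on $n$ but not on $L$, so that the tree is good with probability at least $1/2$.

*Two statistics.* Let $P$ and $P'$ be the joint laws of the tree and the actions when $\pi_U$ and $\pi_{U'}$, respectively, run in $\mu_z$. Define
$$F_j=\frac1{m_j}\sum_{t:\,J_t=j}\mathbf 1\{a_t\ne z_t\},$$
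$$\Gamma=\sum_{j<L,\ j\text{ even}}(F_j-F_{j+1}),\qquad\Gamma'=\sum_{j<L,\ j\text{ odd}}(F_j-F_{j+1}).$$
Then $\Gamma+\Gamma'=F_0-F_L$.

We can write $\Gamma=\sum_tu(J_t)\mathbf 1\{a_t\ne z_t\}$, where $u(j)=1/m_j$ and $u(j+1)=-1/m_{j+1}$ for even $j<L$, and $u=0$ on an unpaired level. Condition on all bits, all levels off the path, and the numbers $\lfloor J_t/2\rfloor$. These determine $\ell$ and $z$. Under $P$, the actions are therefore conditionally independent of the $J_t$. The $J_t$ remain independent, and within a pair they take the values $j$ and $j+1$ with probabilities proportional to $m_j$ and $m_{j+1}$. Thus each $u(J_t)$ has conditional mean zero, and
$$\mathbb E_P\Gamma^2\le T\,\mathbb Eu(J)^2\le\sum_j\frac1{m_j}\le\frac5n .\tag{8}$$
The same argument with $\lceil J_t/2\rceil$ and the odd pairs gives
$$\mathbb E_{P'}\Gamma'^2\le5/n .\tag{9}$$

*The lowest level.* The function $\ell'$ does not depend on the bits at words of level 0. Let $\mathcal F_t$ be generated by all levels, the bits at words of nonzero level, $z_{<t}$ and $a_1,\dots,a_t$. Under $P'$, on the event $J_t=0$, the bit $z_t$ is fair given $\mathcal F_t$. On this event $\theta_t:=P'(a_t\ne z_t|\mathcal F_t)\ge1/2$, so
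$$F_0\ge\frac{\#\{t:J_t=0\}}{2m_0}+\frac1{m_0}\sum_t\mathbf 1\{J_t=0\}\big(\mathbf 1\{a_t\ne z_t\}-\theta_t\big).$$
The first term has mean $1/2$ and variance at most $1/(4m_0)$. The second is a sum of martingale differences with second moment at most $1/(4m_0)$. Hence
$$F_0\ge1/2-Y\quad\text{for some }Y\text{ with }\mathbb E_{P'}Y^2\le1/n .\tag{10}$$

*The highest level.* By (7), $F_L$ is at most five times the fraction of wrong actions. For good trees $K_{U'}(\mu_z)\le k$, and $k$ does not depend on $L$. By the learning assumption we can choose $L$ so large that
$$\mathbb E_{P'}\big[F_L\mathbf 1\{\text{good}\}\big]\le1/n .\tag{11}$$

*The environment.* We have $\Gamma\ge1/2-Y-F_L-\Gamma'$. If $\Gamma<1/4$, one of $|Y|$, $F_L$ and $|\Gamma'|$ exceeds $1/12$. By (8)–(11) and Markov's inequality,
$$P(\Gamma\ge1/4)+P'(\Gamma<1/4\text{ and the tree is good})\le1000/n .$$
Good trees have probability at least $1/2$. So for some good tree,
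$$P(\Gamma\ge1/4\mid\text{tree})+P'(\Gamma<1/4\mid\text{tree})\le2000/n .$$
Choose $n\ge2000/\delta$ and fix this tree. Then $\Gamma$ is a function of the first $T$ actions. Let the environment behave like $\mu_z$ for $T$ steps, and afterwards pay 1 forever if $\Gamma\ge1/4$ and 0 forever otherwise. It is given by a finite table, and is therefore computable. □

## 5 Conclusions

Optimism over multiple priors can achieve both aims for which it was proposed in [SH12a]. One deterministic agent is weakly asymptotically optimal in every computable environment and forgets its reference machine uniformly over all histories. The trade-off for beliefs is exact. If environments of complexity $T^{1-\beta}$ are to be learned by time $T$, the least possible worst-case effect of one bit of distance between machines is $(1+o(1))/(\beta\log T)$. The accumulated effect of the machine on a whole life cannot be removed by any uniformly learning agent.

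Several limitations remain. The parameter $\beta$ must be chosen, and the agent, like AIXI, is incomputable. The term $\delta_T$ obtained in Theorem 3 decreases very slowly when $\gamma$ is near 1. Asymptotic optimality gives no protection against irreversible mistakes [CCH21]. Finally, Theorem 5 concerns prices, and we have not determined the best rate for the action probabilities in Theorem 1(ii).
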